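# A QUADRATIC LAW FOR THE WORST-CASE OVERFITTING OF TRACKING PORTFOLIOS WITH STATIONARY GAUSSIAN RETURNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A tracking portfolio is fitted to past returns and used on later ones. We find the worst-case cost of this step for stationary Gaussian returns with completely unknown dependence. For $p$ series observed over $n\ge16p$ periods, we prove that the leverage $h$ of the next observation satisfies $n\log(1+h)\le C(p^2+u)$ with probability at least $1-e^{-u}$. The constant is absolute, no mixing or spectral condition is imposed, and the order $p^2$ cannot be improved. Fitting $k$ stocks therefore costs of order $k^2$ parameters in the worst case, against $k$ under independence. For choosing $k$ of $m$ stocks from $\tau$ periods, we give an information criterion that needs no autocovariance estimate. Its density forecast attains the minimax rate $(k^2+k\log m)/\tau$ for the logarithmic score when $m\ge\tau$, $2\le k\le\tau/32$ and $k\log m\le\tau$. Under capped squared error, the best $k$-stock portfolio can be matched uniformly over all such processes if and only if $k^2+k\log m=o(\tau)$, for $2\le k\le\min(m,\tau)$.

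*Key words and phrases:* Abnormal returns, leverage, minimax rate, model selection, stationary Gaussian processes, Toeplitz determinants.

## 1. Introduction

An index fund chooses its holdings from past returns and is judged on future ones. An event study fits a benchmark before a corporate event and uses it afterwards, as an estimate of the return the firm would otherwise have earned. In both cases one needs to know how many stocks the data can support, and how far the historical fit can be trusted. The answers appear to depend on the serial dependence of returns, which is unknown.

Zhang, Niu and Ang (2003) treated the choice of a tracking portfolio as the selection of a linear model whose coefficients sum to one. Building on Rao and Wu (1989) and Shao (1997), they proposed an Extended Generalized Information Criterion (EGIC) for stationary Gaussian errors. Its penalty is proportional to $tr(\hat\Psi H)$, where $H$ is the hat matrix and $\hat\Psi$ estimates the error autocovariance matrix. They established loss efficiency, and consistency when a correct model exists. The number of stocks is fixed, the autocovariances are summable, $\hat\Psi$ is assumed consistent, and the loss is measured within the estimation period.

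Outside the estimation period, the error of least squares is governed by the leverage of the new observation; see Mourtada (2022) for independent data. For dependent data, prediction results for order selection rest on weak dependence (Ing and Wei (2005), Jirak and Köstenberger (2024)). Least squares bounds that avoid mixing involve small-ball and conditioning constants (Simchowitz et al. (2018)). Costs quadratic in the dimension are known in particular nonstationary models. They arise for polynomial trends and multiple unit roots (Wei (1987), Ploberger and Phillips (2003)), and in learning from a few trajectories of a linear system (Tu, Frostig and Soltanolkotabi (2024)). These examples leave open whether other kinds of dependence are worse, and indeed whether there is any bound that depends only on the dimension and the sample size.

In this paper we prove such a bound for every stationary Gaussian vector process, and show that its order is attained. It is a counterpart of the distribution of Hotelling's statistic, with $p^2$ in place of $p$. It covers long memory, arbitrarily ill-conditioned spectra and nonergodic processes. To our knowledge, no bound of this kind was available. We use it to determine when a tracking portfolio can be selected with no knowledge of the dependence.

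Section 2 describes the model and Section 3 gives the leverage inequality. Section 4 contains the selection procedures and lower bounds. Section 5 treats abnormal returns, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Statistical Model

Let $y_t$ be the return of the target and $x_t=(x_{1t},\dots,x_{mt})'$ the returns of $m\ge2$ stocks. The sequence $(x_t,y_t)$ is strictly stationary with finite variance, and is observed for $t=1,\dots,\tau$. A *portfolio on* a nonempty set $v\subset\{1,\dots,m\}$ is a vector $\beta$ that vanishes outside $v$ and whose entries sum to one. Its tracking error is $\epsilon_t(\beta)=y_t-\beta'x_t$. Put
$$\sigma^2(v)=\min_{\beta\text{ on }v}E\epsilon_t(\beta)^2,\qquad \sigma_k^2=\min_{|v|\le k}\sigma^2(v),$$
and let $\beta(v)$ attain the first minimum. No model need be correct, and the tracking errors need not be independent of the stock returns.

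A Gaussian sequence is *nondegenerate* if each finite stretch has a nonsingular covariance matrix. This ensures that least squares fits exist, and places no lower bound on any eigenvalue. Let $\mathcal G$ be the class of all nondegenerate stationary Gaussian laws of $(x_t,y_t)$, with arbitrary means. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For a sequence $\xi_t\in\mathbb R^p$, let $S_n=\sum_{t=1}^n\xi_t\xi_t'$. When $S_n$ is nonsingular, the *leverage* of the next observation is
$$h_n=\xi_{n+1}'S_n^{-1}\xi_{n+1}=\max_{w\ne0}\frac{(w'\xi_{n+1})^2}{\sum_{t\le n}(w'\xi_t)^2}=\frac{\det S_{n+1}}{\det S_n}-1.\tag{2.1}$$

To remove the constraint on $\beta$, fix $i\in v$ and regress $y_t-x_{it}$ on the *spreads* $z_t=(x_{jt}-x_{it})_{j\in v\setminus\{i\}}$. Let $R_s(v)$ be the residual sum of squares from periods $1,\dots,s$, and $d_s(v)$ the error of the fitted portfolio in period $s+1$. The least squares updating formula gives
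$$d_s(v)^2=\{R_{s+1}(v)-R_s(v)\}(1+h_s),\tag{2.2}$$
where $h_s$ is the leverage of the spreads, taken as zero if $|v|=1$.

## 3. The Leverage Inequality and its Sharpness

We begin with two properties of the $n\times n$ autocovariance matrices $\Psi_n$ of an arbitrary real stationary sequence with finite variance. Write $tr_q(A)$ for the sum of the $q\times q$ principal minors of $A$. It equals the $q$th elementary symmetric function of the eigenvalues.

**Lemma 3.1.** *If $1\le q\le n\le n'$, then $tr_q(\Psi_{n'})\le(n'/n)^{3q^2}\,tr_q(\Psi_n)$.*

**Lemma 3.2.** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Psi_n$, and let $D_j=\det(I+\Psi_j)$. If $1\le q\le n/2$, then*
$$n\log\frac{D_{n+1}}{D_n}\le7q^2+2\sum_{i>q}\log(1+\lambda_i).$$

Thus the $q$ largest eigenvalues contribute at most $7q^2$, however large they are. This is what removes condition numbers from the main result.

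**Theorem 3.1.** *Let $\{\xi_t\}$ be any stationary Gaussian sequence in $\mathbb R^p$, and let $n\ge16p$, $u\ge0$ and $C_0=6000$. With probability at least $1-e^{-u}$,*
$$(w'\xi_{n+1})^2\le\left\{e^{C_0(p^2+u)/n}-1\right\}\sum_{t=1}^n(w'\xi_t)^2\quad\text{for all }w\in\mathbb R^p.\tag{3.1}$$
*In particular, if the sequence is nondegenerate, then*
$$P\{n\log(1+h_n)>C_0(p^2+u)\}\le e^{-u}.$$

**Theorem 3.2.** *Let $n\ge p$, and let the coordinates of $\xi_t$ be independent centered Gaussian sequences with autocovariance $\exp(-\eta^2j^2/2)$ at lag $j$. As $\eta\to0$,*
$$1+h_n\ \overset{P}{\to}\ \prod_{j=0}^{p-1}\frac{n+1+j}{n-j}\ \ge\ \exp\left(\frac{p^2}{n+1}\right).$$

**Remark 3.1.** Together, the theorems show that $h_n\to0$ in probability, uniformly over nondegenerate stationary Gaussian sequences, if and only if $p^2/n\to0$. Theorem 3.2 is the classical cost of a polynomial trend, reached here by stationary processes. The new assertion is Theorem 3.1, that nothing is of larger order. It applies equally when $\xi_t$ consists of $p$ lags of a single series.

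**Remark 3.2.** Stationarity alone is not enough. Let $\xi_t$ cycle through $A,A^2,\dots,A^{2n}$ with a uniformly random phase, where $A>1$. Then $h_n\ge A^2-1$ with probability at least $1/2$.

The following corollary uses the error structure of Zhang, Niu and Ang (2003).

**Corollary 3.1.** *Let $x_t$ be nondegenerate stationary Gaussian, and let $y_t=\beta'x_t+e_t$ for a portfolio $\beta$ on a set $v$ of size $k$. Suppose that $e_t$ is centered, stationary and independent of $\{x_t\}$, and that its autocovariances have absolute sum $\Upsilon$. If $\tau\ge4C_0k^2$, the least squares portfolio $\hat\beta$ on $v$ satisfies*
$$E\{(\hat\beta-\beta)'x_{\tau+1}\}^2\le C\Upsilon k^2/\tau.$$
*For uncorrelated errors, the supremum of the left side over the laws of $\{x_t\}$ is at least $\Upsilon(k-1)^2/(\tau+1)$.*

Averaged over the estimation period, the corresponding risk is $tr(\Psi H)/\tau\le\Upsilon(k-1)/\tau$. The trace used by EGIC can therefore understate the next period's estimation risk by a factor of order $k$.

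## 4. Selection Procedures and their Optimality

Our procedures average over the starting point of the estimation window. This is a known way to turn a cumulative bound into a bound for one period; see Han, Jana and Wu (2023) and Schneider and Vodrahalli (2024). Pesaran and Timmermann (2007) average forecasts over windows, and Chen (2023) connects cumulative bounds with synthetic controls. Theorem 3.1 makes the resulting bounds free of the dependence structure and of the size of the portfolio weights.

### 4.1. An information criterion

Let $\tau\ge32$, $n=\lceil\tau/2\rceil$ and $N=\tau+1-n$. Let $V$ consist of the nonempty subsets of size at most $\tau/32$. In a stretch of $n+s$ consecutive periods, give weight $\omega_t=1/n$ to the first $n$ periods and weight one to the others. With $\xi_t=(y_t-x_{jt})_{j\in v}$, put
$$G_s(v)=\sum_t\omega_t\xi_t\xi_t',\qquad Q_s(v)=\min_{\beta\text{ on }v}\sum_t\omega_t\epsilon_t(\beta)^2.$$
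The criterion is
$$\Phi_s(v)=s\log Q_s(v)+\log\frac{\det G_s(v)}{\det G_0(v)}+2|v|\log(2m).\tag{4.1}$$
Determinant penalties appear in Wei (1992), and fractional weighting in O'Hagan (1995).

Set
$$W_s=c_s\sum_{v\in V}e^{-\Phi_s(v)/2},\qquad c_s=\Gamma\left(\frac{s+1}2\right)\pi^{-(s+1)/2}.$$
When one more period is appended, $q_s=W_{s+1}/W_s$ is a probability density in the new target return, given the new stock returns and the past. It mixes the models with weights proportional to $e^{-\Phi_s(v)/2}$. Compute each $q_s$ from the last $n+s$ observed periods, and let $\hat q=N^{-1}\sum_{s=0}^{N-1}q_s$.

**Theorem 4.1.** *For every law in $\mathcal G$,*
$$-E\log\hat q(y_{\tau+1})\le\min_{v\in V}\left[\frac12\log\{2\pi e\,\sigma^2(v)\}+C\,\frac{|v|^2+|v|\log(m\tau)}{\tau}\right].$$

The first term is the expected score of the normal forecast that knows $\beta(v)$ and $\sigma^2(v)$.

### 4.2. Least squares portfolios

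Fix a size limit $k$. Put $K=k^2+\log\tau$ and $s_0=\lceil4C_0K\rceil$, and suppose that $\tau\ge2s_0$. Let $L=\tau-s_0+1$. Write $\hat\beta_s(v)$ for the least squares portfolio on $v$ fitted to the last $s$ periods, and let $\bar\beta(v)=L^{-1}\sum_{s=s_0}^\tau\hat\beta_s(v)$.

To select a single subset, we use a randomized form of predictive least squares (Rissanen (1986)) with a cap $B>0$. Draw $s$ uniformly from $\{s_0,\dots,\tau\}$ and relabel the last $s$ periods as $1,\dots,s$. Draw $\hat v$ among the nonempty subsets of size at most $k$, with probability proportional to
$$\exp\Big[-\gamma\sum_{j=s_0}^{s-1}\min\{d_j(v)^2,B^2\}\Big],\qquad\gamma=B^{-2}\sqrt{8k\log m/L}.$$
The selected portfolio is $\check\beta=\hat\beta_s(\hat v)$.

**Theorem 4.2.** *Suppose that $x_t$ is nondegenerate Gaussian and $\tau\ge2s_0$. The target need not be Gaussian.*

(a) *If $|v|\le k$ and $\varsigma^4=E\epsilon_t(\beta(v))^4<\infty$, then*
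$$E\epsilon_{\tau+1}(\bar\beta(v))^2\le\sigma^2(v)+C\varsigma^2\,\frac K\tau\log\frac\tau K.$$

(b) *The selected portfolio satisfies*
$$E\min\{\epsilon_{\tau+1}(\check\beta)^2,B^2\}\le\sigma_k^2+CB^2\,\frac K\tau\log\frac\tau K+B^2\sqrt{\frac{k\log m}\tau}.$$

**Remark 4.1.** Part (b) covers GARCH tracking errors with finite variance, which the theory of EGIC excludes.

### 4.3. Lower bounds

A *forecast* below is any function, possibly randomized, of the data and $x_{\tau+1}$.

**Theorem 4.3.** *Let $2\le k\le\min(m,\tau)$ and $\delta=\min\{1,(k^2+k\log m)/\tau\}$. For every density forecast $\tilde q$, point forecast $\tilde y$ and $B>0$,*
$$\sup_{\mathcal G}\left[-E\log\tilde q(y_{\tau+1})-\tfrac12\log(2\pi e\sigma_k^2)\right]\ge\max\left\{c\delta,\frac{(k-1)^2}{2\tau+2}\right\},\tag{4.2}$$
$$\sup_{\mathcal G}\ E(y_{\tau+1}-\tilde y)^2/\sigma_k^2\ge\exp\{(k-1)^2/(\tau+1)\},\tag{4.3}$$
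$$\sup_{\mathcal G}\left[E\min\{(y_{\tau+1}-\tilde y)^2,B^2\}-\sigma_k^2\right]\ge B^2\psi(\delta),\tag{4.4}$$
*where $\psi$ is a universal positive nondecreasing function on $(0,1]$.*

Since $\varsigma^4\le3\sigma^4(v)$ on $\mathcal G$, the next corollary follows by comparing Theorems 4.1–4.3.

**Corollary 4.1.** *Let $2\le k\le\min(m,\tau)$, where $k$ and $m$ may vary with $\tau$.*

(a) *Suppose that $k\le\tau/32$, $k\log m\le\tau$, and either $m\ge\tau$ or $k\ge\log\tau$. Then the infimum over $\tilde q$ of the left side of* (4.2) *lies between two positive absolute multiples of $(k^2+k\log m)/\tau$.*

(b) *When $m=k$, some portfolio rule makes the left side of* (4.3) *tend to one if and only if $k^2=o(\tau)$.*

(c) *For fixed $B$, some rule holding at most $k$ stocks makes the left side of* (4.4) *tend to zero if and only if $k^2+k\log m=o(\tau)$.*

**Remark 4.2.** The laws used in Theorem 4.3 have a correct model, independent errors and summable autocovariances. Those producing the term $k^2$ have very persistent spreads and a very large signal-to-noise ratio. If that ratio is bounded in advance, shrinkage can do better; compare Vovk (2001). The cost of least squares itself, in Corollary 3.1, does not depend on the signal.

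## 5. Application

Suppose that an event occurs after period $\tau$, and let $y_t$ denote the return that the firm would have earned without it. The observed returns over the next $H$ periods add up to $\Theta+\sum_{t=\tau+1}^{\tau+H}y_t$, where $\Theta$ is the effect of the event.

Divide the last $nH$ pre-event periods into $n=\lfloor\tau/H\rfloor$ blocks of length $H$. For a benchmark portfolio $\beta$, let $A_i(\beta)$ be the sum of its tracking errors in block $i$. Let $\hat\Theta(\beta)$ be the observed cumulative abnormal return over the $H$ post-event periods.

**Corollary 5.1.** *Let $(x_t,y_t)$ be stationary Gaussian and $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for all $v$ with $|v|\le n/16$ and all portfolios $\beta$ on $v$,*
$$\{\hat\Theta(\beta)-\Theta\}^2\le\left[\exp\left\{C_0\frac{|v|^2+|v|\log(2m)+\log(1/\alpha)}n\right\}-1\right]\sum_{i=1}^nA_i(\beta)^2.$$

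The resulting confidence interval is valid however the benchmark was chosen, for example by screening on correlations and then applying EGIC. When the exponent is bounded, its half-width is of order $\{|v|^2+|v|\log m+\log(1/\alpha)\}^{1/2}$ times the pre-event root mean squared block error. For dependent data, the related guarantees of Chernozhukov, Wüthrich and Zhu (2021) and Barber and Pananjady (2025) have error terms that involve dependence coefficients. The finite-sample Gaussian calibration of Spruk (2026) requires a bound on the strength of dependence.

## 6. Discussion

Unknown stationary Gaussian dependence raises the worst-case cost of fitting $k$ stocks from order $k$ to order $k^2$, and no further. Our results concern orders of magnitude. The constant $C_0$ has not been optimized and is too large for numerical use. In particular, Corollary 5.1 gives no usable test for a three-year horizon with five years of data. It also concerns sums of returns, not compounded returns.

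Theorem 4.2(a) is within logarithmic factors of the lower bound. Theorem 4.2(b) gives the exact condition for matching the best subset, but it uses a capped loss and we do not claim that its rate is optimal. The minimax rate for subset selection under uncapped squared error remains open.

## Appendix. Proofs of the Main Results

**Proof of Lemma 3.1.** We use the extremal polynomial of Lachance, Saff and Varga (1979). Taking products of such polynomials is a known device for exponential sums; see Kós (2008) and Erdélyi (2017).

For an integer $J\ge2$, let $a=\cos\{\pi/(2J)\}$ and let $T_J$ be the Chebyshev polynomial. Since $T_J$ has the parity of $J$ and leading coefficient $2^{J-1}$,
$$U(e^{i\omega})=2a^{-J}e^{iJ\omega/2}\,T_J(a\cos(\omega/2))$$
defines a monic polynomial $U$ of degree $J$. Hence $g=U'/J$ is monic of degree $J-1$. Put $\phi(\omega)=\arccos(a\cos(\omega/2))$. Then $2\phi'=a\sin(\omega/2)/\sin\phi$ lies in $[-1,1]$, and
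$$|g(e^{i\omega})|=a^{-J}\,|\,i\cos J\phi-2\phi'\sin J\phi\,|\le a^{-J}.$$
At $\omega=0$ both $\cos J\phi$ and $\phi'$ vanish, so $g(1)=0$.

Take $\zeta_1,\dots,\zeta_q$ on the unit circle and $J=\lfloor n/q\rfloor+1\ge(n+1)/q$. The polynomial
$$P(\zeta)=\zeta^{\,n-q(J-1)}\prod_{b=1}^q\zeta_b^{J-1}g(\zeta/\zeta_b)$$
is monic of degree $n$ and vanishes at each $\zeta_b$. Let $f$ be the vector of its $n$ lower coefficients. We have $-\log\cos t\le8t^2(\log2)/\pi^2$ on $[0,\pi/4]$, so Parseval's identity gives
$$1+\|f\|^2\le a^{-2Jq}\le e^{4q(\log2)/J}\le e^{3q^2/(n+1)}.$$

Let $Y_n$ be the $n\times q$ matrix with entries $\zeta_b^t$. The last row of $Y_{n+1}$ is $-f'Y_n$, so
$$\det(Y_{n+1}^*Y_{n+1})\le(1+\|f\|^2)\det(Y_n^*Y_n).$$
If $F$ is the spectral measure, the Andréief and Cauchy–Binet identities give
$$tr_q(\Psi_n)=\frac1{q!}\int\det(Y_n^*Y_n)\,dF(\zeta_1)\cdots dF(\zeta_q).$$
Thus $tr_q(\Psi_{n+1})\le e^{3q^2/(n+1)}tr_q(\Psi_n)$. Iterate, and use $\sum_{j=n+1}^{n'}1/j\le\log(n'/n)$. ∎

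**Proof of Lemma 3.2.** Add independent white noise of variance one to the sequence. The ratio $D_{j+1}/D_j$ is the error variance of the best linear prediction of the resulting sequence from $j$ past values. It is therefore at least one and nonincreasing in $j$. With $n_0=\lfloor n/2\rfloor\ge q$, this gives
$$\frac n2\log\frac{D_{n+1}}{D_n}\le\log\frac{D_n}{D_{n_0}}.$$
By Lemma 3.1 and $n/n_0\le3$, with $tr_0=1$,
$$\prod_{i\le q}(1+\lambda_i)\le\sum_{j=0}^qtr_j(\Psi_n)\le3^{3q^2}\sum_{j=0}^qtr_j(\Psi_{n_0})\le3^{3q^2}D_{n_0}.$$
Hence $\log(D_n/D_{n_0})\le3q^2\log3+\sum_{i>q}\log(1+\lambda_i)$. Finally, $6\log3<7$. ∎

**Lemma A.1.** *Let $\Delta=(\det S_n)^{1/2}$, where $n\ge p$. Let $E_1$ and $E_2$ refer to two centered Gaussian laws of $(\xi_1,\dots,\xi_n)$, not necessarily stationary, with covariance matrices $\Sigma_1\preceq\Sigma_2$. Then $(E_1\Delta^2)^{1/2}\le\kappa E_2\Delta$, where $\kappa=e^{2p^2}$.*

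**Proof.** By Cauchy–Binet, $\Delta^2$ is the sum of the squared $p\times p$ minors of the data matrix. A minor $Q$ is a homogeneous polynomial of degree $p$ in $p^2$ entries. Write these entries as $\Sigma^{1/2}g$ with $g$ standard normal, and let $M=\max_{\|a\|\le1}|Q(\Sigma^{1/2}a)|$. Then $M$ is nondecreasing in $\Sigma$, and
$$p!\,M^2\le EQ^2\le M^2E\|g\|^{2p}=M^2\prod_{j=1}^p(p^2+2j-2).$$
For the first inequality, rotate $g$ so that the maximum is attained on the first axis. The coefficient of $g_1^p$ is then $\pm M$, and we project on the $p$th Hermite polynomial in $g_1$.

Since $(p^2+2j-2)/j\le(p+1)^2$, summing over the minors gives
$$E_1\Delta^2\le(p+1)^{2p}E_2\Delta^2.$$

A polynomial of degree at most $p$ in Gaussian variables satisfies $\|Q\|_4\le3^{p/2}\|Q\|_2$ (Janson (1997, Chap. 5)). By Minkowski's inequality, so does $\Delta$. Hölder's inequality $E\Delta^2\le(E\Delta)^{2/3}(E\Delta^4)^{1/3}$ now gives $(E_2\Delta^2)^{1/2}\le3^pE_2\Delta$. The lemma follows because $(3p+3)^p\le e^{2p^2}$. ∎

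**Proof of Theorem 3.1.** Assume first that the sequence is centered and nondegenerate, and that $n\ge8p$. Given $\xi=(\xi_1,\dots,\xi_{n+1})$, draw an auxiliary vector $w\sim N(0,S_n^{-1})$. We bound the probability that $w'\xi_{n+1}$ is large from below by conditioning on $\xi$, and from above by conditioning on $w$.

For fixed $w$, let $\Psi_j(w)$ and $D_j(w)$ refer to the scalar stationary sequence $w'\xi_t$. Then $E\exp(-w'S_jw/2)=D_j(w)^{-1/2}$. Let $P_w$ be the law with density $D_n(w)^{1/2}\exp(-w'S_nw/2)$ relative to the law of $\xi$. It is centered Gaussian, and its covariance matrix decreases as $w$ moves outward along a ray. By Bayes' formula, $w$ has marginal density
$$(2\pi)^{-p/2}D_n(w)^{-1/2}E_w\Delta,\tag{A.1}$$
and the conditional law of $\xi$ given $w$ is $\Delta\,dP_w/E_w\Delta$. Since $E_w\exp\{-(w'\xi_{n+1})^2/2\}=\{D_n(w)/D_{n+1}(w)\}^{1/2}$, the variance of $w'\xi_{n+1}$ under $P_w$ is
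$$\nu(w)=D_{n+1}(w)/D_n(w)-1.$$

*Step 1.* We show that for every $b>0$,
$$P\{n\log(1+\nu(w))>120p^2+16b\}\le\kappa e^{-2b}.\tag{A.2}$$
Write $w=e^\rho\theta$ with $\|\theta\|=1$, and condition on $\theta$. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\Psi_n(\theta)$, and put
$$\ell(\rho)=\sum_{i}\log(1+e^{2\rho}\lambda_i),\qquad r(\rho)=\sum_{i>4p}\log(1+e^{2\rho}\lambda_i).$$
By (A.1), the conditional density of $\rho$ is proportional to $a(\rho)e^{-\phi(\rho)}$, where
$$a(\rho)=E_{e^\rho\theta}\Delta,\qquad\phi(\rho)=\ell(\rho)/2-p\rho.$$
Lemma A.1 shows that $a(\rho_2)\le\kappa a(\rho_1)$ whenever $\rho_2\ge\rho_1$.

The function
$$\ell'(\rho)/2=\sum_i\frac{e^{2\rho}\lambda_i}{1+e^{2\rho}\lambda_i}$$
increases from $0$ to $n$. Let $\rho_0$ be the point where it equals $2p$. At most $4p$ of the numbers $e^{2\rho_0}\lambda_i$ exceed one. Since $\log(1+t)\le2t/(1+t)$ on $[0,1]$, we get $r(\rho_0)\le4p$. Both $r$ and $\ell-r$ are increasing, so
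$$\{\rho:r(\rho)>4p+8b\}\subset\mathcal A=\{\rho:\ell(\rho)-\ell(\rho_0)>8b\}\subset(\rho_0,\infty).$$

For $\rho\ge\rho_0$ we have $\ell'\ge4p$, and hence $\phi'\ge\ell'/4$. Changing variables to $t=\ell(\rho)-\ell(\rho_0)$ gives
$$\int_{\mathcal A}e^{-\phi}\,d\rho\le\frac{e^{-\phi(\rho_0)}}{4p}\int_{8b}^\infty e^{-t/4}\,dt=\frac{e^{-\phi(\rho_0)}}p\,e^{-2b}.$$
On the other hand, $\phi'\ge-p$ everywhere, so
$$\int_{-\infty}^{\rho_0}e^{-\phi}\,d\rho\ge\frac{e^{-\phi(\rho_0)}}p.$$
Together with the comparison for $a$, these bounds yield $P(\rho\in\mathcal A\mid\theta)\le\kappa e^{-2b}$. Outside $\mathcal A$, Lemma 3.2 with $q=4p$ gives
$$n\log(1+\nu(w))\le112p^2+8p+16b.$$
This proves (A.2).

*Step 2.* Put $\nu_0=\exp\{(120p^2+16b)/n\}-1$ and $\mathcal E=\{(w'\xi_{n+1})^2>8b\nu_0\}$. If $\nu(w)\le\nu_0$, then $P_w(\mathcal E)\le e^{-4b}$. For such $w$, the Cauchy–Schwarz inequality and Lemma A.1 give
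$$P(\mathcal E\mid w)=\frac{E_w(\Delta1_{\mathcal E})}{E_w\Delta}\le\kappa e^{-2b}.$$
With (A.2), this shows that $P(\mathcal E)\le2\kappa e^{-2b}$.

Given $\xi$, the variable $w'\xi_{n+1}$ is $N(0,h_n)$. A standard normal $g$ satisfies $P(g^2\ge b)\ge e^{-b}/2$, as follows by inserting $(\sqrt b+t)^2\le2b+2t^2$ in the tail integral. Hence $P(\mathcal E)\ge P(h_n>8\nu_0)\,e^{-b}/2$, and
$$P(h_n>8\nu_0)\le4\kappa e^{-b}.$$
Take $b=u+4p^2$, so that the right side is at most $e^{-u}$. Since $1+8\nu_0\le(1+\nu_0)^8$,
$$P\{n\log(1+h_n)>1472p^2+128u\}\le e^{-u}.\tag{A.3}$$

*Step 3.* By (2.1), (A.3) is an inequality of the form (3.1). The set of $\xi$ for which such an inequality holds for all $w$ is closed. Adding independent white noise and letting its variance tend to zero therefore removes the nondegeneracy assumption, by the portmanteau theorem.

For a sequence with mean $\mu$, apply the centered result to $(g,\xi_t-\mu)\in\mathbb R^{p+1}$. Here $g$ is a single independent standard normal variable, the same for all $t$. The linear combination with coefficients $(w'\mu/g,\,w)$ equals $w'\xi_t$. Since $p+1\le2p$, we obtain (3.1) for $n\ge16p$. ∎

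**Proof of Theorem 3.2.** The $i$th coordinate can be represented as $f_i(\eta t)$, where
$$f_i(s)=e^{-s^2/2}\sum_{j\ge0}g_{ij}\,s^j/\sqrt{j!}$$
and the $g_{ij}$ are independent standard normal. The matrix $(g_{ij})_{1\le i\le p,\,0\le j<p}$ is almost surely invertible. The span of the $f_i$ thus has a basis of the form $e^{-s^2/2}\{s^j+O(s^p)\}$, $0\le j<p$. At $s=\eta t$, the $j$th basis function divided by $\eta^j$ tends to $t^j$. Leverage is unchanged by a change of basis, so $h_n$ tends to the leverage of $(1,t,\dots,t^{p-1})$.

The Gram determinant of these powers on $\{1,\dots,n\}$ is the product of the squared norms of the monic discrete Chebyshev polynomials. The $j$th squared norm is $(n+j)!/(n-j-1)!$ times a constant depending only on $j$ (Szegő (1975, Sec. 2.8)). Equation (2.1) gives the stated product. For the inequality, use $\log(a/b)\ge2(a-b)/(a+b)$ when $a\ge b>0$, together with $\sum_{j<p}(2j+1)=p^2$. ∎

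**Proof of Corollary 3.1.** We have $(\hat\beta-\beta)'x_{\tau+1}=\sum_{t\le\tau}a_te_t$, where the $a_t$ depend only on the stock returns and $\sum a_t^2=h_\tau$. The expected square is at most $\Upsilon Eh_\tau$, with equality for uncorrelated errors.

By Theorem 3.1, $h_\tau$ is stochastically smaller than $\exp\{C_0(k^2+U)/\tau\}-1$, where $U$ is standard exponential. This variable is at most $C_0\tau^{-1}(k^2+U)e^{(1+U)/4}$, which gives the upper bound. The lower bound follows from Theorem 3.2, applied to the spreads, and Fatou's lemma. ∎

**Proof of Theorem 4.1.** Fix $v\in V$ with $|v|=k$, and fix $i\in v$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and define
$$M_s(v)=\int_0^\infty\!\int_{\mathbb R^{k-1}}\prod_t\varphi_\sigma(y_t-x_{it}-\theta'z_t)^{\omega_t}\,\sigma^{-k}\,d\theta\,d\sigma.$$
The weights sum to $s+1$, and $\det G_s=Q_s\det(\sum_t\omega_tz_tz_t')$. Carrying out the two integrations gives
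$$M_s(v)=\tfrac12(2\pi)^{(k-1)/2}c_s\,Q_s^{-s/2}(\det G_s)^{-1/2}.$$
As $c_0=1$, it follows that
$$W_s=\sum_{v\in V}(2m)^{-|v|}M_s(v)/M_0(v).$$
Integrating $M_{s+1}(v)$ over the new target return gives $M_s(v)$, so $q_s$ is a density. Moreover,
$$W_0\le\sum_{v\ne\emptyset}(2m)^{-|v|}\le e^{1/2}-1<1.\tag{A.4}$$
Each $\log W_s$ is integrable, since the logarithm of the absolute value of a nonzero polynomial in Gaussian variables is integrable.

By stationarity, the expected score of $q_s$ is unchanged if its stretch is moved to start at time one. With all stretches so placed, Jensen's inequality and telescoping give
$$-NE\log\hat q(y_{\tau+1})\le E\log(W_0/W_N)\le\tfrac12E\Phi_N(v)-\log c_N.\tag{A.5}$$
We have $EQ_N(v)\le(N+1)\sigma^2(v)$. Stirling's bound $\Gamma(t)\ge\sqrt{2\pi}\,t^{t-1/2}e^{-t}$ therefore yields
$$\frac N2E\log Q_N(v)-\log c_N\le\frac N2\log\{2\pi e\sigma^2(v)\}+\frac12.$$

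For the sequence $\xi_t=(y_t-x_{jt})_{j\in v}$, we have $G_0=S_n/n$ and $G_N\preceq S_{n+N}$. Also $n\ge16k$. By (2.1) and Theorem 3.1,
$$E\log\frac{\det G_N}{\det G_0}\le k\log n+\sum_{s=n}^{n+N-1}E\log(1+h_s)\le k\log n+C_0(k^2+1)\frac Nn.$$
Insert these bounds in (A.5), and use $\tau/2\le N\le2n$. ∎

**Proof of Theorem 4.2.** Fix $v$ with $|v|\le k$, and let $h_s$ be the leverage of its spreads. Let $s_0\le a\le\tau$. By Theorem 3.1 and a union bound, $\max_{a\le s\le\tau}h_s$ is stochastically smaller than
$$\exp\{C_0(K+U)/a\}-1\le C_0a^{-1}(K+U)e^{(1+U)/4},$$
where $U$ is standard exponential. Thus
$$\Big\|\max_{a\le s\le\tau}h_s\Big\|_2\le CK/a.\tag{A.6}$$
Also, $R_s=R_s(v)$ is nondecreasing in $s$, and $R_s\le\sum_{t\le s}\epsilon_t(\beta(v))^2$. Hence $ER_s\le s\sigma^2(v)$ and, in part (a), $\|R_s\|_2\le s\varsigma^2$.

(a) By (2.2),
$$\sum_{s=s_0}^\tau d_s(v)^2\le R_{\tau+1}+\sum_{s=s_0}^\tau(R_{s+1}-R_s)h_s.$$
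Split the last sum into blocks $a\le s<2a$ with $a=2^js_0$. A block contributes at most $R_{2a}\max_{a\le s\le\tau}h_s$, whose expectation is at most $C\varsigma^2K$ by (A.6). There are at most $C\log(\tau/K)$ blocks.

By stationarity, $\epsilon_{\tau+1}(\hat\beta_s(v))$ has the law of $d_s(v)$. Convexity now gives
$$E\epsilon_{\tau+1}(\bar\beta(v))^2\le L^{-1}\{(\tau+1)\sigma^2(v)+C\varsigma^2K\log(\tau/K)\}.$$
The claim follows from $L\ge\tau/2$, $(\tau+1)/L\le1+2s_0/\tau$ and $\sigma^2(v)\le\varsigma^2$.

(b) Put $l_s(v)=\min\{d_s(v)^2,B^2\}$. By stationarity, $L$ times the expected loss of $\check\beta$ equals the expected cumulative loss of exponential weighting, run on $l_{s_0},\dots,l_\tau$.

For $M$ candidates and $L$ rounds with losses in $[0,B^2]$, the cumulative weighted loss exceeds that of any candidate by at most $\gamma^{-1}\log M+\gamma LB^4/8$ (Cesa-Bianchi and Lugosi (2006, Theorem 2.2)). Here $M\le m^k$, so the excess per round is at most $B^2\sqrt{k\log m/\tau}$.

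Choose $v$ with $\sigma^2(v)=\sigma_k^2$. We may assume that $\sigma_k\le B$, since otherwise there is nothing to prove. By (2.2),
$$l_s(v)\le\frac{d_s(v)^2+B^2h_s}{1+h_s}\le R_{s+1}-R_s+B^2h_s.$$
Sum over $s$, apply (A.6), and divide by $L$ as in (a). ∎

**Proof of Theorem 4.3.** We use two families of laws of the form $y_t=\beta'x_t+e_t$. In both, $\beta$ is a portfolio on $k$ stocks, and the $e_t$ are independent $N(0,\sigma^2)$ variables, independent of $\{x_t\}$. Thus $\sigma_k^2=\sigma^2$. The value of $\sigma>0$ is arbitrary. Put
$$\Lambda=E\min\{(\tilde y-\beta'x_{\tau+1})^2/\sigma^2,\,1\}.$$

*First family.* Let $z_t\in\mathbb R^{k-1}$ be the sequence of Theorem 3.2. It is nondegenerate because its spectral density is positive. Take $x_{1t}$ and the $x_{jt}$ with $j>k$ to be independent Gaussian white noises. Set
$$x_{jt}=x_{1t}+z_{j-1,t}\quad(2\le j\le k),\qquad y_t=x_{1t}+\theta'z_t+e_t.$$
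Give $\theta$ the prior $N(0,A\sigma^2I)$. Given the data and $x_{\tau+1}$, the variable $\theta'z_{\tau+1}$ is normal with variance $\sigma^2h^{(A)}$, where
$$h^{(A)}=z_{\tau+1}'\Big(\sum_{t\le\tau}z_tz_t'+I/A\Big)^{-1}z_{\tau+1}.$$
The Bayes risks corresponding to (4.2), (4.3) and $\Lambda$ are therefore
$$\tfrac12E\log(1+h^{(A)}),\qquad1+Eh^{(A)},\qquad E\min(h^{(A)}g^2,1),$$
where $g$ is an independent standard normal variable.

Let $A\to\infty$ and then $\eta\to0$, using monotone convergence, Theorem 3.2 and Fatou's lemma. This proves (4.3) and the second bound in (4.2). It also gives $\sup\Lambda\ge c\min(1,k^2/\tau)$.

*Second family.* This is the usual Fano construction (Tsybakov (2009, Chap. 2)). Suppose that $M=\lfloor m/k\rfloor\ge64$. Form $k$ disjoint groups of $M$ stocks, and consider the equally weighted portfolios with one stock from each group. At most $2^kM^{k/2}$ of them differ from a given one in at most $k/2$ groups. A greedy choice therefore gives a collection $\mathcal C$ whose members differ pairwise in more than $k/2$ groups, with
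$$\log|\mathcal C|\ge\tfrac k2\log(M/4)\ge\tfrac k3\log M\ge4\log2.$$

Let all $x_{jt}$ be independent $N(0,k\delta_1\sigma^2)$, where $\delta_1=\min\{1,k\log M/(12\tau)\}$. For two members of $\mathcal C$, the difference of their returns has variance $\delta_2\sigma^2$ for some $\delta_2\in[\delta_1,2\delta_1]$. The Kullback–Leibler divergence between the two laws of the data is at most $\tau\delta_1\le\frac14\log|\mathcal C|$. By Fano's inequality, every estimator of the member has maximal error probability at least $1/2$.

Given the data, regard a forecast as a function of $x_{\tau+1}$, which is independent of the data. The excess score in (4.2) is an expected Kullback–Leibler divergence, so it dominates the expected squared Hellinger distance. After averaging over $x_{\tau+1}$, two members of $\mathcal C$ are at squared Hellinger distance
$$2\{1-(1+\delta_2/4)^{-1/2}\}\ge c\delta_1.$$
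Likewise, $\Lambda$ is the expected square of a metric in which two members are at squared distance $E\min(\delta_2g^2,1)\ge c\delta_1$. Apply Fano's bound to the member nearest to the forecast. It follows that both the maximal excess score and $\sup\Lambda$ are at least $c\delta_1$.

*Conclusion.* We have $k\log m\le k\log(m/k)+k^2$, and $k\log(m/k)\le Ck^2$ when $M<64$. The two families together therefore prove (4.2), and show that $\sup\Lambda\ge c\delta$ for each $\sigma$.

For (4.4), write $\min(t^2,B^2)=\int_0^{B^2}1\{t^2>a\}\,da$. For each $a>0$, the probability $P\{(e_1-d)^2>a\}$ increases with $|d|$ and has a positive second derivative at $d=0$. Keeping only the range $a\le\sigma^2$, we find for $\sigma\le B$ that
$$E\min\{(e_1-d)^2,B^2\}-E\min(e_1^2,B^2)\ge c\sigma^2\min(d^2/\sigma^2,1).$$
Setting $\sigma=tB$ gives (4.4) with
$$\psi(\delta)=\sup_{0<t\le1}t^2\{c\delta-E(g^2-t^{-2})_+\}.$$
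This function is nondecreasing, and it is positive for $\delta>0$. ∎

**Proof of Corollary 5.1.** For each $v$, the block sums of $(y_t-x_{jt})_{j\in v}$ form a stationary Gaussian sequence in $\mathbb R^{|v|}$. Their inner products with the weights of $\beta$ are $A_1(\beta),\dots,A_n(\beta)$, followed by $\hat\Theta(\beta)-\Theta$. Apply Theorem 3.1 with $u=|v|\log(2m)+\log(1/\alpha)$, and sum the failure probabilities using (A.4). ∎
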